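# Safe Phased-Elimination: A Short Proof via a Closed-Form Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Zhu and Kveton (2021), which states that the Safe Phased-Elimination (`SafePE`) algorithm stays competitive with a default action and attains near-optimal regret. After rescaling, the design problem in each phase is a linear program with one constraint. Its solution explores the plausible actions equally and covers any shortfall with an action of largest lower confidence bound. The regret bound then follows from Hoeffding's inequality and a geometric sum, and its leading term improves by the square root of a logarithm. We also correct the safety claim. Playing the actions in index order, as originally prescribed, can violate safety with probability one, whereas sorting them by their lower confidence bounds gives the full guarantee. The regret bound holds for every order.

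## 1. Introduction

A platform that tests new actions usually has a trusted default and a limited ability to redeploy. It therefore wants to earn at least an $\alpha$ fraction of the default's cumulative reward at all times, while changing its policy rarely. Zhu and Kveton (2021) designed `SafePE` for this purpose. With $K$ new actions and $T$ rounds, it makes $O(K\log T)$ policy updates. Their Theorem 6 asserts that it is safe with probability at least $1-\delta$ and that

$$
\texttt{Regret}(\texttt{SafePE})=O\left(\sqrt{KT}\log(KT/\delta)+\frac{K\log(KT/\delta)}{(1-\alpha)\bar r(0)}\right),\tag{1}
$$

where $\bar r(0)$ is the mean reward of the default action. Three features separate this result from the analysis of ordinary phased elimination:

- **Challenge 1. Implicit Allocation:** The number of plays of each action is the output of an optimization problem that depends on the data.
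- **Challenge 2. Persistent Default:** The default action is never eliminated, even if it is poor.
- **Challenge 3. Safety Within a Phase:** The design controls the average reward of a phase, but safety is required in every round.

The original proof uses seven lemmas and treats optimal and sub-optimal default actions separately. We show that *solving the design problem explicitly* settles all three challenges at once.

### 1.1. Main Contributions

- **Closed-Form Design:** Every plausible action receives the same number of base plays, and all remaining plays go to maximizers of the lower confidence bound (Lemma 1).
- **Short Proof:** Counting these two kinds of plays proves a sharper form of (1), with explicit constants (Theorem 2). The only outside result we use is Hoeffding's inequality.
- **A Necessary Correction:** The safety claim is false for the order of play in the source (Example 1). We prove it after sorting the plays within each phase, which leaves the designs, sample sizes, and elimination rule unchanged.

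### 1.2. Additional Related Works

**Safety in Learning:** Wu et al. (2016) introduced this setting and the method of keeping a lower confidence bound on the reward budget nonnegative. Their Remark 4 suggests falling back on the action with the largest lower bound, and Lemma 1 shows that `SafePE` does so implicitly. Du et al. (2021) and Yang et al. (2022) gave short reductions from conservative to unconstrained bandits. The dependence of our bound on the gap of the default action appears in both, and Yang et al. prove a corresponding lower bound. These reductions start from a regret bound for a base algorithm, and they either test the budget in every round or use the gap as an input. They do not cover `SafePE`, for which the original analysis is the only one we know.

**Elimination and Linear Programming:** Our confidence argument and our treatment of base plays are standard (Auer and Ortner 2010; Lattimore and Szepesvári 2020, Chapter 22). The rescaling in Lemma 1 is in the spirit of Charnes and Cooper (1962), and the resulting program is a simple case of the continuous knapsack problem (Dantzig 1957). Section 4.2 identifies the steps that we share with Zhu and Kveton.

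## 2. Problem Formulation

**Safe Online Learning Setup:** The actions are $0,1,\dots,K$. Plays of action $a$ yield independent rewards in $[0,1]$ with mean $\bar r(a)$, and only $\bar r(0)$ is known. Let $a_t$ be the action in round $t$, let $a^{opt}$ be an optimal action, and put $\Delta(a)=\bar r(a^{opt})-\bar r(a)$. For $\alpha\in[0,1]$, the regret and the budget are

$$
\texttt{Regret}=\mathbb E\sum_{t=1}^T\Delta(a_t),\qquad Z_t=\sum_{s=1}^t\big(\bar r(a_s)-\alpha\bar r(0)\big).
$$

As in Wu et al. (2016), the safety constraint asks that $Z_t\ge0$ for all $t\le T$ with probability at least $1-\delta$, where $\delta\in(0,1)$. Zhu and Kveton adopt this requirement, but display it with an expectation inside the probability. Appendix A covers that reading too.

**Notations:** We write $y^+=\max\{y,0\}$, use $\mathbf 1_{\mathcal B}$ for the indicator vector of a set $\mathcal B$, and put

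$$
\beta=(1-\alpha)\bar r(0),\qquad \ell=\log(KT^4/\delta),\qquad \epsilon_h=2^{-h},\qquad m_h=\lceil \ell\,4^h/2\rceil .
$$

We assume $T\ge2$, so that $\ell>2$ and $m_h\le\ell\,4^h$. We also assume $\beta>0$. Otherwise (1) is vacuous and safety is immediate: either $\bar r(0)=0$, or $\alpha=1$ and the algorithm never leaves action 0.

**Safe Phased-Elimination:** Phase $h$ has a set $\mathcal B_h$ of plausible non-default actions and a lower bound $L_h(a)$ for each $a\in\mathcal A_h=\mathcal B_h\cup\{0\}$. Initially $\mathcal B_1=\{1,\dots,K\}$ and $L_1=0$ on $\mathcal B_1$. For the default action we always set $L_h(0)=\hat r_h(0)=\bar r(0)$. If $\mathcal B_h$ is empty, action 0 is played from then on. Otherwise the phase has three steps.

**Step 1. Design:** Choose a probability distribution $\pi_h$ on $\mathcal A_h$ that solves

$$
\min_\pi\ g_h(\pi):=\max_{a\in\mathcal B_h}\frac1{\pi(a)}\qquad\text{s.t.}\qquad\sum_{a\in\mathcal A_h}\pi(a)L_h(a)\ge\alpha\bar r(0).\tag{2}
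$$

**Step 2. Exploration:** Play each $a\in\mathcal A_h$ in one block of $N_h(a)=\lceil m_h\,g_h(\pi_h)\,\pi_h(a)\rceil$ rounds.

**Step 3. Elimination:** For $a\in\mathcal B_h$, let $\hat r_h(a)$ be its average reward in this phase, and set

$$
L_{h+1}(a)=\hat r_h(a)-\sqrt{\frac{\ell}{N_h(a)}},\qquad
\mathcal B_{h+1}=\Big\{a\in\mathcal B_h:\ \hat r_h(a)>\max_{b\in\mathcal A_h}\hat r_h(b)-2\epsilon_h\Big\}.
$$

The source imposes the constraint in (2) for all reward vectors in a box $[L_h,U_h]$. This is equivalent because $\pi\ge0$. Its Step 2 permits suitable rounding, which we have made explicit.

It remains to order the blocks. The source uses the *index order* $0,1,\dots,K$. The *sorted order* also starts with action 0, but then takes the actions of $\mathcal B_h$ by decreasing $L_h$.

## 3. Safe Optimal Design in Closed Form

### 3.1. Exact Solution

Define the *slack* of an action and the *deficit* of a phase by

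$$
c_h(a)=L_h(a)-\alpha\bar r(0),\qquad d_h=\Big(-\sum_{a\in\mathcal B_h}c_h(a)\Big)^+ .
$$

Since $c_h(0)=\beta$, the largest slack is at least $\beta>0$.

**Lemma 1.** *For any solution $\pi_h$ of (2), the vector $x_h=g_h(\pi_h)\pi_h-\mathbf 1_{\mathcal B_h}$ is nonnegative, is supported on maximizers of $L_h$ over $\mathcal A_h$, and satisfies*

$$
\|x_h\|_1=\frac{d_h}{\max_{a\in\mathcal A_h}c_h(a)}\le\frac{d_h}{\beta}.
$$

*Proof.* The definition of $g_h$ gives $x_h\ge0$. For any $x\ge0$, the distribution proportional to $\mathbf 1_{\mathcal B_h}+x$ is feasible for (2) exactly when $c_h^\top x\ge-c_h^\top\mathbf 1_{\mathcal B_h}$. Its objective value is at most $|\mathcal B_h|+\|x\|_1$, with equality at $x=x_h$. Hence $x_h$ minimizes $\|x\|_1$ over $x\ge0$ under this one constraint.

If $d_h=0$, the minimizer is $x=0$. Otherwise every feasible $x$ satisfies $d_h\le c_h^\top x\le\|x\|_1\max_a c_h(a)$. Both inequalities are tight exactly when $x$ has total mass $d_h/\max_a c_h(a)$, all of it on maximizers of $c_h$. ∎

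Because $m_h$ is an integer,

$$
N_h(a)=\underbrace{m_h\mathbf 1_{\mathcal B_h}(a)}_{\text{base plays}}+\underbrace{\lceil m_hx_h(a)\rceil}_{\text{extra plays}},\tag{3}
$$

and every extra play uses an action with $L_h(a)\ge L_h(0)=\bar r(0)$.

### 3.2. The Index Order is Unsafe in General

As soon as some lower bound exceeds $\bar r(0)$, Lemma 1 gives action 0 no plays in that phase. Scheduling it first then offers no protection.

**Example 1.** Take $K=4$, $\alpha=1/2$, $T=10^4$, and $\delta=0.01$, so that $m_1=86$ and $m_2=343$. Let actions $0,\dots,4$ have deterministic rewards $0.25,\,0,\,0,\,0,\,0.99$.

In phase 1 we have $d_1=1/2$ and $x_1(0)=4$. Action 0 is played 344 times and every other action 86 times, which earns $171.14$ in 688 rounds. Nothing is eliminated, since $2\epsilon_1=1$.

Next, $L_2(4)\ge0.99-1/\sqrt2>0.25$, so all extra plays of phase 2 go to action 4. In index order, this phase opens with $3\cdot343$ rounds of reward zero. At round 1717 the cumulative reward is still $171.14$, while safety requires $1717/8>214$. The constraint thus fails with probability one, by a margin far larger than any rounding effect.

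## 4. Theoretical Analysis

Phase $h$ lasts at least $m_h\ge4^h$ rounds and has at most $K+1$ blocks. The number of policy updates is therefore $O(K\log T)$ for every order. We now state the main result.

**Theorem 2.** *With probability at least $1-\delta/(2T^2)$, `SafePE` satisfies the following.*

1. *In the sorted order, $Z_t\ge0$ for all $t\le T$. In any order, $Z_t\ge0$ at every $t\le T$ that ends a phase.*
2. *In any order,*

$$
\sum_{t=1}^T\Delta(a_t)\le27\sqrt{KT\ell}+\frac{180\,K\ell}{\beta}\cdot\frac{\Delta(0)}{\beta+\Delta(0)}.\tag{4}
$$

*Consequently, $\texttt{Regret}(\texttt{SafePE})$ is at most the right side of (4) plus 1, and (1) holds.*

**Remark 1 (Sharpness of the Bound).** The leading term of (4) has $\sqrt\ell$ where (1) has $\ell$, and the second term vanishes when the default action is optimal. Up to logarithms, (4) has the same form as the lower bound in Corollary 1 of Yang et al. (2022).

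### 4.1. Proof of Theorem 2

We first control the lower bounds $L_h$, and then derive both claims from (3).

**Confidence Bounds:** Let the algorithm run beyond round $T$, so that no phase is cut short. Let $\mathcal E$ be the event that

$$
|\hat r_h(a)-\bar r(a)|<\sqrt{\frac{\ell}{2N_h(a)}}\qquad\text{for all }h<T\text{ and }a\in\mathcal B_h .
$$

By Hoeffding's inequality (1963), an average of $n$ independent $[0,1]$-valued variables deviates from its mean by $u$ or more with probability at most $2e^{-2nu^2}$. The set $\mathcal B_h$ and the counts $N_h(a)$ are fixed when phase $h$ begins. Conditioning on the history at that time and taking a union bound gives

$$
\Pr(\mathcal E^c)\le2K(T-1)e^{-\ell}=\frac{2\delta(T-1)}{T^4}\le\frac{\delta}{2T^2}.
$$

On $\mathcal E$, for every $h\le T$,

$$
a^{opt}\in\mathcal A_h\qquad\text{and}\qquad\bar r(a^{opt})-9\epsilon_h\le L_h(a)\le\bar r(a)\quad\text{for all }a\in\mathcal B_h.\tag{5}
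$$

This is clear for $h=1$. Suppose it holds for some $h<T$. Since $N_h\ge m_h$ on $\mathcal B_h$, every estimate in phase $h$ has error below $\epsilon_h$, so $a^{opt}$ survives. Any $a\in\mathcal B_{h+1}$ satisfies

$$
\hat r_h(a)>\hat r_h(a^{opt})-2\epsilon_h>\bar r(a^{opt})-3\epsilon_h .
$$

The radius $\sqrt{\ell/N_h(a)}$ subtracted in Step 3 exceeds the estimation error and is at most $\sqrt2\,\epsilon_h$. As $(3+\sqrt2)\epsilon_h<9\epsilon_{h+1}$, we obtain (5) for $h+1$.

We work on $\mathcal E$ from now on. If $\mathcal B_h$ becomes empty, then action 0 is optimal by (5). The remaining rounds then increase the budget and add no regret, so we may ignore them.

**Safety Constraint:** Add up the slacks $c_h(a_t)$ over the rounds of phase $h$. Without rounding, the total is nonnegative by (2). By (3), rounding only adds plays of positive slack, so the actual total is nonnegative as well.

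In the sorted order, all nonnegative terms precede all negative ones. The partial sums rise from zero and then fall to the total, so none of them is negative. Writing $h(s)$ for the phase of round $s$ and summing over phases, we get

$$
Z_t\ge\sum_{s=1}^t\big(\bar r(a_s)-L_{h(s)}(a_s)\big)\ge0,\tag{6}
$$

where the last step uses (5). In any other order, the same inequality holds whenever $t$ ends a phase.

**Regret Upper Bound:** We use twice that the sum of $2^h$ over all $h\ge1$ with $2^h<u$ is less than $2u$.

- **Base Plays.** By (5), a base play in phase $h$ costs at most $9\epsilon_h$. Together, the base plays of that phase cost at most $9Km_h\epsilon_h\le9K\ell\,2^h$. Put $u=\sqrt{T/(K\ell)}$. Apply the first bound when $2^h\ge u$ and the second when $2^h<u$. The total cost is at most

$$
9T/u+18K\ell u=27\sqrt{KT\ell}.
$$

- **Extra Plays.** An extra play has $\bar r(a)\ge L_h(a)\ge\bar r(0)$, so it costs at most $\Delta(0)$. By (5), $c_h(a)\ge\beta+\Delta(0)-9\epsilon_h$ on $\mathcal B_h$. Hence $d_h\le9K\epsilon_h$, and $d_h=0$ unless $2^h<9/(\beta+\Delta(0))$. By Lemma 1 and (3), only these phases have extra plays, and each has at most

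$$
\frac{m_hd_h}{\beta}+K+1\le\frac{10K\ell\,2^h}{\beta}
$$

  of them. The total cost is therefore at most

$$
\Delta(0)\cdot\frac{10K\ell}{\beta}\cdot\frac{18}{\beta+\Delta(0)}.
$$

Adding the two costs proves (4). The event $\mathcal E^c$ contributes at most $T\Pr(\mathcal E^c)\le1$ to the expected regret, and (1) follows from $2<\ell\le4\log(KT/\delta)$. ∎

### 4.2. Discussions and Comparisons with the Original Proof

Our estimate (5) is the usual elimination argument, found in Lemmas 7, 8, and 11 of Zhu and Kveton. The cutoff at accuracy of order $\beta+\Delta(0)$ and the geometric sum up to it also appear in their Lemmas 11 and 12. The simplification lies in two places.

1. **The design is solved once.** Their Lemmas 10 and 13 bound functions of $\pi_h$ through several exchanges of probability mass and a comparison with a second, more conservative program. Lemma 1 replaces these arguments and needs no tie-breaking rule.
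2. **Regret is split by type of play.** Their argument distinguishes whether action 0 is optimal, and then separates the actions whose lower bound ever reaches $\bar r(0)$ from the rest. Such an action can serve both to explore and to restore the budget. Equation (3) separates these two roles, so neither distinction is needed.

Our regret argument uses only that $N_h\ge m_h$ on $\mathcal B_h$ and that $N_h(a)$ is at most the right side of (3). It thus also applies to the pseudocode in the source, which rounds each count up without first rounding $\ell\,4^h/2$.

## 5. Conclusions

`SafePE` is uniform phased elimination together with the fewest extra plays that make each phase safe, up to rounding. An extra play is never worse than the default action when the confidence bounds hold, and such plays are needed only in the early phases. These facts give the regret bound directly. They also give safety in every round, provided that the plays which fund a phase come first.

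## Appendix A. Supplement to Section 2: Safety in Expectation

Read literally, the constraint displayed by Zhu and Kveton asks that $\mathbb EZ_t\ge0$ for all $t\le T$. This also holds.

**Proposition 3.** *In the sorted order, $\mathbb EZ_t\ge0$ for all $t\le T$.*

*Proof.* The schedule of phase 1 is deterministic and $L_1\le\bar r$, so (6) holds surely during that phase. By Lemma 1, its length satisfies $T_1\ge m_1K/(1-\alpha)\ge6/(1-\alpha)$.

Now let $T_1<t\le T$, which forces $T\ge7$ and $\beta\ge\bar r(0)/T$. We claim that $Z_t\ge\bar r(0)/T$ on $\mathcal E$. If only action 0 is played in rounds $T_1+1,\dots,t$, then $Z_t\ge\beta$. Otherwise some $a\ne0$ is played in a phase $h\ge2$ by round $t$. All terms of the sum in (6) are nonnegative, and the term of this play is

$$
\bar r(a)-L_h(a)>\Big(1-\frac1{\sqrt2}\Big)\sqrt{\frac{\ell}{N_{h-1}(a)}}\ge\Big(1-\frac1{\sqrt2}\Big)\sqrt{\frac\ell T}\ge\frac1T,
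$$

because $\ell T>14$. This proves the claim. Since $Z_t\ge-T\bar r(0)$ always and $\Pr(\mathcal E^c)\le1/(2T^2)$,

$$
\mathbb EZ_t\ge\frac12\cdot\frac{\bar r(0)}T-\frac{T\bar r(0)}{2T^2}=0.\qquad∎
$$
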